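# Optimal Tracking without Iteration: A Short Proof of a Corrected DCC Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dual Cost–Constraint projection (DCC) of Hu and Haddadin is a closed-form feedback designed to follow a moving constrained minimizer. Its main theorem asserts local exponential tracking with an error inversely proportional to the gain. Two-dimensional examples show that this theorem is false as literally stated. Here we give a short, self-contained proof of a corrected version. Assume that the first and second derivatives of the data are bounded and uniformly continuous near a Lipschitz curve, and that the controller is uniformly well defined there. Then DCC tracks the curve, for large gains and uniformly in the starting time, if and only if the curve is stationary for the barrier-augmented problem and satisfies a uniform second-order condition. The proof uses one Taylor expansion, one explicit quadratic form and one scalar differential inequality. For affine outputs the second-order condition is automatic, and the original estimates hold unchanged along stationary curves. For smooth data on a finite horizon, a minimizer of the original problem with independent active constraints and the strong second-order condition is tracked up to an offset that a sufficiently steep barrier makes arbitrarily small.

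## 1 Introduction

Many control tasks ask a system to reproduce a reference output while using its remaining freedom to minimize a cost. When cost and constraints change with time, the optimal state moves, and the controller must follow it. Hu and Haddadin [1] proposed the *Dual Cost–Constraint projection* (DCC) for this purpose. Their main theorem [1, Supplementary Information, Section 2] states that a state starting near a local minimizer converges exponentially to a moving ball around it, with radius inversely proportional to the gain.

Flows that combine constraint restoration with projected descent go back to Tanabe [2] and Yamashita [3]. They have recently been studied through feedback linearization [4–6]. With time frozen, the DCC closed loop is the FL-Newton flow of [5], and [6] proves local exponential convergence for a Euclidean, time-invariant counterpart. The closest time-varying result is due to Ding, Lavaei and Arcak [7]. They prove tracking under a uniform second-order condition, for a Euclidean flow that starts feasible and is kept feasible by a feedforward term. General tracking estimates are also available, but they presuppose decay in a fixed norm [8, 9], or a Lipschitz vector field and a Lyapunov function differentiable in the parameter [10]. For twice continuously differentiable data, the DCC field may be merely continuous.

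The only argument for the DCC theorem that we know is the original one. It passes through a discrete quasi-Newton iteration, the chord method, an invariance principle, the theory of slowly varying systems and a time discretization, and it uses thirteen lemmata.

Here we work directly with the closed loop. To first order, the output error decays on its own, and it enters the motion along the constraints only through a bounded coupling. A quadratic form that weights the output error heavily therefore decreases. Three short lemmata turn this observation into the tracking estimate, and a fourth treats the optimal control formulation.

We do not prove the literal statement of [1], because it is false. Under a regularity assumption stated below, we prove its conclusion under two conditions, and we show that the conclusion, taken uniformly in the starting time, implies both.

## 2 Results

### 2.1 Problem class

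As in [1], the plant is

$$
\dot x=f_{\mathrm A}(x)+B(x)u,\qquad y=h(t,x),\tag{1}
$$

with $B(x)$ invertible. Write $\tilde y(t,x):=h(t,x)-y_{\mathrm{ref}}(t)$ and $g(t,x):=G(t)x+c(t)$. The desired state is a local minimizer, at each instant, of

$$
\min_x\ \sigma(t,x)\quad\text{subject to}\quad \tilde y(t,x)=0,\quad g(t,x)\le0,\tag{2}
$$

or a local minimizer of

$$
\min_\phi\int_0^{t_{\mathrm f}}\sigma(t,\phi(t))\,dt\quad\text{subject to}\quad \tilde y(t,\phi(t))=0,\quad g(t,\phi(t))\le0,\quad\phi(0)=x(0).\tag{3}
$$

The functions $h$ and $\sigma$ are $C^2$ in $x$, and $\sigma$ is strongly convex in $x$. The inequalities enter the controller through the augmented cost

$$
\rho:=\sigma+\tfrac12\sum_i\beta(g_i)^2,
$$

where the barrier $\beta$ is $C^2$ and keeps $\rho$ strongly convex. The example used in [1] is

$$
\beta(\xi)=\frac{p_2}{p_1}\ln\big(1+e^{p_1\xi}\big).\tag{4}
$$

The *augmented problems* are (2) and (3) with $\rho$ in place of $\sigma$ and the inequalities removed.

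With $r:=\nabla_x\rho$, $R:=\nabla_x^2\rho$ and $H:=\partial h/\partial x$, put

$$
P:=R^{-1}H^\top(HR^{-1}H^\top)^{-1},\qquad N:=I-PH .
$$

DCC with gain $K>0$ is the feedback $u=B^{-1}(-f_{\mathrm A}+K\eta)$. Its closed loop is

$$
\dot x=K\eta(t,x),\qquad \eta:=-P\tilde y-NR^{-1}r.\tag{5}
$$

### 2.2 Exact conditions for tracking

Let $\chi$ be a curve with $\|\dot\chi\|\le D$, near which the data are uniformly regular (Assumption 1), and let $\tilde x:=x-\chi$. Our primary result is the estimate

$$
\boxed{\ \|\tilde x(t)\|\le C\Big(e^{-\kappa(t-s)}\|\tilde x(s)\|+\int_s^te^{-\kappa(t-\tau)}\|\dot\chi(\tau)\|\,d\tau\Big),\qquad\kappa=aK,\ }\tag{6}
$$

for large $K$ and small $\tilde x(s)$, with $a,C>0$ independent of $K$ and $s$. It gives exponential convergence to a constant $\chi$, and to the ball of radius $CD/(aK)$ around a moving one. These are the two properties required in Problems 1 and 2 of [1].

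Estimate (6) holds exactly when $\chi$ is stationary for the augmented problem and the Hessian of the Lagrangian is uniformly positive along the constraints (Theorems 1 and 2). The estimates printed in [1] are the case $C=1$, $s=0$. We also determine when $C=1$ is possible, which includes every output that is affine in $x$.

In [1], minimizers of the original and augmented problems are identified and given one symbol. They differ in general. For smooth data on a finite horizon and the barrier (4), Theorem 3 connects them under the usual constraint qualification and strong second-order condition.

### 2.3 Limits of the original statement

Four examples satisfy all assumptions of [1] and have a unique, constant minimizer (Section S4).

- **M1: barrier offset.** The minimizer of (2) is not an equilibrium of (5).
- **M2: degenerate minimizer.** The error decays like $t^{-1/2}$.
- **M3: overshoot.** Estimate (6) holds, but not with $C=1$. When the data are rotated in time, the minimizer is unstable for $K=1$.
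- **M4: unstable iteration.** Estimate (6) holds with $C=1$, although the iteration on which [1] bases its proof is unstable.

## 3 Discussion

The original proof derives decay of the flow from contraction of the unit step $x\mapsto x+\eta$. This asks too much, since a strongly curved constraint can make the flow converge quickly while the unit step overshoots. The gap is in the convergence lemma for that iteration. It bounds the Hessian error by a multiple of $(\delta^2+\|\zeta\|^2)^{1/2}$, where $\zeta$ is the Lagrange multiplier, and this bound need not become small as the radius $\delta$ shrinks. Removing the iteration both shortens the proof and enlarges its range of validity.

Our results are local, as is the main theorem of [1]. We do not address the conjectured global convergence or the nonsmooth limit $p_1=\infty$, which [1] discusses outside that theorem.

## 4 Methods

We subtract a multiplier term from $r$, which leaves $\eta$ unchanged and allows $\eta$ to be expanded without differentiating $P$, $N$ or $R$. We then measure the error with the matrix $N^\top RN+\mu H^\top H$. Averaging this matrix over a short time window removes the need for time derivatives of the data.

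The tools are classical. Weighted Lyapunov functions for cascades, the comparison argument and the fast-time rescaling can be found in [10]; see also [8, 9] for the comparison argument. The term $\mu H^\top H$ is familiar from augmented Lagrangians [11], and the window average is Steklov's. The $R$-orthogonality of the two DCC components and the output equation (8) appear in [1], although the orthogonality is not used there to prove convergence.

Theorems 1 and 2 use only textbook calculus, linear algebra and facts about differential equations. Theorem 3 follows the standard analysis of penalty methods [12] and quotes one theorem of Robinson [13]. It is not needed for the other two.

---

# Supplementary Information

## S1 System and problem class

Let $\mathcal T=[0,t_{\mathrm f}]$ or $\mathcal T=[0,\infty)$. Norms are Euclidean, and $\|v\|_R^2:=v^\top Rv$.

**Assumption 1.** The curve $\chi$ is Lipschitz on $\mathcal T$ with constant $D$. On some tube $\{(t,x):t\in\mathcal T,\ \|x-\chi(t)\|\le\delta_0\}$ with $\delta_0>0$:

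1. $\rho$ and $\tilde y$ are continuous, and $r$, $R$, $H$ and the Hessians $\nabla_x^2h_j$ are bounded and uniformly continuous;
2. the eigenvalues of $R$ and of $HH^\top$ are bounded below by a positive constant.

Consequently $R^{-1}$, $P$ and $N$ are bounded and uniformly continuous, and $\eta$ is continuous. Solutions of (5) exist locally by Peano's theorem. We do not need their uniqueness.

Assumption 1 is not listed in [1]. On a finite horizon, it asks of the data only that they and the listed derivatives be jointly continuous, and that DCC be defined along $\chi$. On an infinite horizon it adds uniformity in time.

**Definition 1 (Tracking).** DCC *tracks $\chi$ with rate $a>0$ and prefactor $C\ge1$* if there are $\delta\in(0,\delta_0]$ and $K_0\ge0$ with the following property. Whenever $K>K_0$, $s\in\mathcal T$ and

$$
C\big(\|\tilde x(s)\|+D/\kappa\big)<\delta,\qquad\kappa:=aK,\tag{7}
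$$

every solution of (5) from $x(s)$ continues to all later times in $\mathcal T$ and satisfies (6).

Condition (7) corresponds to the closeness and gain conditions of [1]. In the following three conditions, all data are evaluated at $(t,\chi(t))$, and $t$ ranges over $\mathcal T$.

**(C1) Stationarity.** $\tilde y=0$, and $r=H^\top\zeta(t)$ for some $\zeta(t)$.

Under (C1), $\zeta=P^\top r$. Hence $\zeta$ and the matrices

$$
W(t):=R-\sum_j\zeta_j\nabla_x^2h_j,\qquad A(t):=PH+NR^{-1}W
$$

are bounded and uniformly continuous in $t$.

**(C2) Second-order condition.** There is $\gamma\in(0,1]$ such that $v^\top Wv\ge\gamma\|v\|_R^2$ for all $v\in\ker H$.

**(C3) No overshoot.** There is $\gamma_1>0$ such that $z^\top Az\ge\gamma_1\|z\|^2$ for all $z$.

For problem (2), a *KKT point* is a feasible point at which $\nabla_x\sigma+G^\top\nu=H^\top\zeta$ for some multipliers with $\nu\ge0$ and $\nu^\top g=0$. *LICQ* means that the rows of $H$, together with the rows $G_i$ for which $g_i\ge0$, are linearly independent. The *strong second-order condition* means that $\nabla_x^2\sigma-\sum_j\zeta_j\nabla_x^2h_j$ is positive definite on

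$$
\{v:\ Hv=0,\ \ G_iv=0\text{ whenever }\nu_i>0\}.
$$

Local minimality in (3) is needed only against continuous competitors in the supremum norm.

## S2 Tracking theorem – overview

**Theorem 1 (Corrected DCC theorem).** *Let Assumption 1 and (C1) hold.*

1. *If (C2) holds, then for every $a\in(0,\gamma)$ DCC tracks $\chi$ with rate $a$ and some prefactor $C$. If the data and $\chi$ are time-invariant, one may take $K_0=0$.*
2. *If (C3) holds, DCC tracks $\chi$ with every rate $a\in(0,\gamma_1)$, with $C=1$ and $K_0=0$. If $h$ is affine in $x$, then (C2) and (C3) hold with $\gamma=\gamma_1=1$.*
3. *If $h$ and $y_{\mathrm{ref}}$ are differentiable in $t$, then along any solution in the tube on which $\partial_t\tilde y$ is locally integrable,*
$$
\tilde y(t,x(t))=e^{-K(t-s)}\tilde y(s,x(s))+\int_s^te^{-K(t-\tau)}\,\partial_t\tilde y(\tau,x(\tau))\,d\tau.\tag{8}
$$

*Condition (C1) is automatic if $\chi$ is a curve of local minimizers of the augmented problem (2), or a local minimizer of the augmented problem (3).*

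*Proof.* See Sections S3.1–S3.4.

**Theorem 2 (Necessity).** *Let Assumption 1 hold. If DCC tracks $\chi$ with rate $a$ and prefactor $C$, then (C1) holds, and (C2) holds with $\gamma=\min\{a,1\}$. If $C=1$, then (C3) holds with $\gamma_1=a$.*

*Proof.* See Section S3.5.

Theorem 2 applies in particular to minimizers of the original problems. Under Assumption 1, Theorem 1 therefore covers every such minimizer that DCC tracks in the sense of Definition 1.

**Theorem 3 (Original inequality constraints).** *Let $\mathcal T=[0,t_{\mathrm f}]$, let $\sigma$, $\tilde y$ and $g$ be $C^3$ in $(t,x)$, and use the barrier (4). Let $\chi^\star$ be a continuous curve of local minimizers of (2), or a continuous local minimizer of (3). Suppose that LICQ and the strong second-order condition hold along $\chi^\star$.*

*Given $\varepsilon>0$, let $p_2$ and $p_1/p_2$ be sufficiently large. Then there are $a,C'>0$, which may depend on $p_1$ and $p_2$, such that*

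$$
\|x(t)-\chi^\star(t)\|\le\varepsilon+C'\big(e^{-aKt}+K^{-1}\big)\qquad(t\in\mathcal T)\tag{9}
$$

*whenever $K$ is sufficiently large and $x(0)$ is sufficiently close to $\chi^\star(0)$.*

*Proof.* See Section S3.6.

## S3 Direct analysis of the closed loop

The definitions of $P$ and $N$ give

$$
HP=I,\qquad HN=0,\qquad N^2=N,\qquad RN=N^\top R,\qquad NR^{-1}H^\top=0.\tag{10}
$$

In particular, $H\eta=-\tilde y$.

### S3.1 First-order form of the feedback

**Lemma 1.** *Under Assumption 1 and (C1),*

$$
\eta(t,\chi(t)+z)=-A(t)z+o(\|z\|)\qquad\text{uniformly in }t .
$$

*Proof.* Put $\ell(t,x):=r(t,x)-H(t,x)^\top\zeta(t)$. By the last identity in (10),

$$
\eta=-P\tilde y-NR^{-1}\ell .
$$

Both $\tilde y$ and $\ell$ vanish at $\chi(t)$, so Taylor's formula gives $\tilde y=Hz+o(\|z\|)$ and $\ell=Wz+o(\|z\|)$. The bounded factors $P$ and $NR^{-1}$ differ from their values at $\chi(t)$ by $o(1)$. All errors are uniform in $t$ by Assumption 1. ∎

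### S3.2 An explicit metric

**Lemma 2.** *Let Assumption 1, (C1) and (C2) hold, and let $0<\gamma'<\gamma$. For a sufficiently large constant $\mu>0$, the matrix*

$$
M(t):=N^\top RN+\mu H^\top H,
$$

*evaluated at $(t,\chi(t))$, is uniformly continuous and satisfies, for some constants $m_1,m_2>0$,*

$$
m_1I\preceq M\preceq m_2I,\qquad z^\top MAz\ge\gamma'\,z^\top Mz\quad\text{for all }z\text{ and }t.\tag{11}
$$

*Proof.* Put $v:=Nz$ and $w:=Hz$. Then $z=v+Pw$ and $z^\top Mz=\|v\|_R^2+\mu\|w\|^2$. With Assumption 1, this gives the two-sided bound and the uniform continuity.

By (10), $HAz=w$ and $v^\top RNAz=v^\top N^\top Wz=v^\top Wz$. With $b:=\sup_t\|R^{-1/2}WP\|$, it follows that

$$
z^\top MAz=v^\top Wv+v^\top WPw+\mu\|w\|^2\ \ge\ \gamma\,z^\top Mz-b\|v\|_R\|w\|\ \ge\ \Big(\gamma-\frac{b}{2\sqrt\mu}\Big)z^\top Mz .
$$

Choose $\mu$ so that the last bracket is at least $\gamma'$. ∎

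### S3.3 Exponential convergence

**Lemma 3.** *Let Assumption 1 and (C1) hold. Let $M(t)$ be any symmetric, uniformly continuous matrix function satisfying (11). Then DCC tracks $\chi$ with every rate $a\in(0,\gamma')$ and prefactor $C=\sqrt{m_2/m_1}$. If $M$ is constant, one may take $K_0=0$.*

*Proof.* Put $\theta:=(\gamma'-a)/2$. Set $M(t):=M(0)$ for $t<0$, and define

$$
\bar M(t):=\frac1T\int_{t-T}^tM(\tau)\,d\tau .
$$

Then $m_1I\preceq\bar M\preceq m_2I$, and

$$
\frac{d\bar M}{dt}=\frac{M(t)-M(t-T)}{T}\preceq\frac{C^2}{T}\bar M .
$$

Moreover, $\bar M\to M$ uniformly as $T\to0$. By (11) and Lemma 1, we can therefore fix $T$ and $\delta$, independently of $K$, such that

$$
z^\top\bar M\,\eta(t,\chi(t)+z)\le-(a+\theta)\,z^\top\bar Mz\qquad(\|z\|\le\delta,\ t\in\mathcal T).
$$

Let $K_0:=C^2/(2\theta T)$, or $K_0:=0$ if $M$ is constant, and let $K>K_0$. Along a solution, $U:=(\tilde x^\top\bar M\tilde x)^{1/2}$ is locally Lipschitz. While $\|\tilde x\|<\delta$, we have almost everywhere

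$$
U\dot U=\tilde x^\top\bar M(K\eta-\dot\chi)+\tfrac12\tilde x^\top\frac{d\bar M}{dt}\tilde x\ \le\ -\kappa U^2+\sqrt{m_2}\,U\|\dot\chi\| .
$$

Hence $\dot U\le-\kappa U+\sqrt{m_2}\|\dot\chi\|$ almost everywhere. This includes the set $\{U=0\}$, on which $\dot U=0$ almost everywhere. Multiplying by $e^{\kappa t}$, integrating and using $\sqrt{m_1}\|\tilde x\|\le U\le\sqrt{m_2}\|\tilde x\|$ gives (6).

The right side of (6) is at most $C(\|\tilde x(s)\|+D/\kappa)$, which is less than $\delta$ by (7). The solution thus stays in a strictly smaller closed tube, so it continues to all later times in $\mathcal T$. ∎

### S3.4 From optimal control to pointwise optimality

**Lemma 4.** *Let $\phi$ be a continuous local minimizer of (3) along which LICQ holds. Suppose that $\sigma$, $\nabla_x\sigma$, $\tilde y$, $H$, $\nabla_x^2h_j$, $G$ and $c$ are continuous near its graph. Then $\phi(t)$ is a KKT point of (2) for every $t$.*

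*Proof.* Suppose that this fails at some $s\in(0,t_{\mathrm f})$. By Farkas' lemma, there is a vector $v$ such that, at $(s,\phi(s))$, we have $Hv=0$, $\nabla_x\sigma^\top v<0$, and $G_iv\le0$ for all active $i$. By LICQ, a small change of $v$ within $\ker H$ makes the last inequalities strict.

Let $F(t,x)$ be the orthogonal projection of $v$ onto $\ker H(t,x)$. This field is continuous, is $C^1$ in $x$, and equals $v$ at $(s,\phi(s))$. Near that point, the flow of $F(t,\cdot)$ with $t$ frozen preserves $\tilde y$, strictly decreases $\sigma$ and those active $g_i$, and leaves the other $g_i$ negative.

Move each $\phi(t)$ along this flow for time $\epsilon\,\vartheta(t)$, where $\vartheta\ge0$ is a continuous bump supported near $s$. For small $\epsilon>0$ we obtain feasible curves of smaller cost that converge uniformly to $\phi$, a contradiction. At the endpoints the claim follows by passing to the limit, since LICQ keeps the multipliers bounded. ∎

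**Proof of Theorem 1.** Part 1 follows from Lemmata 2 and 3 with $a<\gamma'<\gamma$.

Part 2 is Lemma 3 with $M=I$. If $h$ is affine in $x$, then $W=R$ and $A=PH+N=I$.

For part 3, the identity $H\eta=-\tilde y$ gives $\frac{d}{dt}\tilde y=-K\tilde y+\partial_t\tilde y$, which integrates to (8).

The last assertion is the Lagrange multiplier rule for the augmented problem (2). For the augmented problem (3), it is Lemma 4 with cost $\rho$ and no inequalities. ∎

**Remark 1.** The proof in [1] relies on the bound $\|\tilde x+\eta\|\le M_{\sup}\|\tilde x\|$ near $\chi$, with $M_{\sup}<1$. Under Assumption 1, this bound forces $\eta=0$ on $\chi$, which is (C1) by the first paragraph of Section S3.5. Lemma 1 then gives $\|I-A\|\le M_{\sup}$, so (C3) holds with

$$
\gamma_1=1-M_{\sup}>\tfrac12(1-M_{\sup}^2).
$$

Part 2 of Theorem 1 thus returns the estimates of [1], including their constant $\kappa=\frac12(1-M_{\sup}^2)K$.

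### S3.5 Necessity of the conditions

First note that $\eta=0$ at a point exactly when (C1) holds there. If $\eta=0$, then $\tilde y=-H\eta=0$ and $NR^{-1}r=0$, so $r=RPHR^{-1}r$ lies in the range of $H^\top$. The converse follows from (10).

**Proof of Theorem 2.** Fix a vector $z_0$ and a time $s$ that is not the right endpoint of $\mathcal T$. For small $\epsilon>0$, the choices $K=\epsilon^{-2}$ and $\tilde x(s)=\epsilon z_0$ satisfy (7). Put $z_\epsilon(\tau):=\tilde x(s+\epsilon^2\tau)/\epsilon$. By (6) and (5),

$$
\|z_\epsilon(\tau)\|\le C\big(e^{-a\tau}\|z_0\|+\epsilon D/a\big),\qquad z_\epsilon'=\epsilon^{-1}\eta-\epsilon\dot\chi .
$$

Multiply the differential equation by $\epsilon$, integrate over $[0,1]$ and let $\epsilon\to0$. This gives $\eta(s,\chi(s))=0$. By continuity, (C1) holds on all of $\mathcal T$.

Lemma 1 now gives $z_\epsilon'=-A(s)z_\epsilon+o(1)$, uniformly on bounded intervals. Hence $z_\epsilon(\tau)\to e^{-\tau A(s)}z_0$, and

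$$
\|e^{-\tau A(s)}\|\le Ce^{-a\tau}\qquad(\tau\ge0).\tag{12}
$$

Since $HA=H$, the subspace $\ker H$ is invariant under $A$. For $v,v'\in\ker H$, the identities (10) give $v'^\top RAv=v'^\top Wv$. The restriction of $A$ to $\ker H$ is therefore self-adjoint in the $R$-inner product, with least eigenvalue $\min v^\top Wv/\|v\|_R^2$. By (12) this eigenvalue is at least $a$, which proves (C2).

If $C=1$, differentiating $\|e^{-\tau A}z\|^2\le e^{-2a\tau}\|z\|^2$ at $\tau=0$ gives (C3). Both conditions extend to the right endpoint by continuity. ∎

### S3.6 Remark on the barrier function

We use the following consequence of Robinson's theorem [13]. Let a nonlinear program have data that are $C^2$ jointly in the variable and a parameter. If a KKT point satisfies LICQ and the strong second-order condition, then for all nearby parameter values the KKT system has exactly one solution in a fixed neighborhood of the given point and its multipliers.

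We also use these elementary bounds for (4):

$$
\beta\ge p_2\xi,\quad\beta'\ge\frac{p_2}2\quad(\xi\ge0);\qquad\quad \beta\le\frac{p_2}{p_1}e^{p_1\xi},\quad\beta'\le p_2e^{p_1\xi}\quad(\xi\le0).\tag{13}
$$

**Proof of Theorem 3.** Each $\chi^\star(t)$ is a KKT point, by the KKT theorem or by Lemma 4. It is a strict local minimizer by the second-order condition. Let $\mathcal U$ be the closed tube of radius $\varepsilon$ around $\chi^\star$.

LICQ is an open condition, and it makes the multipliers of converging KKT points converge. By Robinson's theorem and compactness, we may therefore decrease $\varepsilon$ so that:

- LICQ holds throughout $\mathcal U$;
- the only KKT points in $\mathcal U$ are the points $\chi^\star(t)$;
- $\chi^\star(0)$ is the unique minimizer of (2) in the section of $\mathcal U$ at $t=0$.

Call a point *stationary* if it satisfies (C1).

*Step 1: for large parameters, every stationary point in $\mathcal U$ has $\|x-\chi^\star(t)\|<\varepsilon$, and $W$ is positive definite on $\ker H$ there.*

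Suppose not. Take a sequence of parameters with $p_2\to\infty$ and $p_1/p_2\to\infty$, and offending stationary points $(t_k,x_k)\to(t,x)$. Stationarity reads

$$
\nabla_x\sigma+G^\top\nu_k=H^\top\zeta_k,\qquad\nu_{k,i}:=(\beta\beta')\big(g_i(t_k,x_k)\big)\ge0 .
$$

If $g_i(t,x)<0$, then $\nu_{k,i}\to0$ by (13). The remaining multipliers converge by LICQ, and (13) then excludes $g_i(t,x)>0$. So $x$ is a KKT point. Thus $x=\chi^\star(t)$, and $(\zeta_k,\nu_k)$ tends to its multipliers $(\zeta^\star,\nu^\star)$. In particular, the distance claim holds for large $k$.

If $\nu_i^\star>0$, then (13) gives $\beta'(g_i)\ge\min\{p_2/2,\ \nu_{k,i}\,p_1/p_2\}\to\infty$. Since $\beta\beta''\ge0$, at $(t_k,x_k)$ we have

$$
W\succeq\nabla_x^2\sigma-\sum_j\zeta_{k,j}\nabla_x^2h_j+\sum_i\beta'(g_i)^2G_i^\top G_i .
$$

By the choice of the sequence, for large $k$ there are unit vectors $v_k\in\ker H(t_k,x_k)$ with $v_k^\top Wv_k\le0$. Any limit point $v$ satisfies $Hv=0$, and $G_iv=0$ whenever $\nu_i^\star>0$. It also satisfies $v^\top(\nabla_x^2\sigma-\sum_j\zeta_j^\star\nabla_x^2h_j)v\le0$. This contradicts the strong second-order condition.

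*Step 2: the frozen flow from $\chi^\star(0)$ accumulates at a stationary point.*

Work at $t=0$. By (13), $\rho\ge\sigma+\frac12p_2^2\|\max(g,0)\|^2$, and $\rho(\chi^\star(0))\to\sigma(\chi^\star(0))$ as the parameters grow. For large parameters it follows that

$$
\rho>\rho(\chi^\star(0))\quad\text{on}\quad\{\tilde y=0,\ \|x-\chi^\star(0)\|=\varepsilon\}.
$$

Otherwise a limit point on this sphere would be feasible for (2) and cost no more than $\chi^\star(0)$.

Fix parameters for which this inequality and Step 1 hold. Then $\eta$ is $C^1$ on $\mathcal U$. Let $z'=\eta(0,z)$ with $z(0)=\chi^\star(0)$. By (10), $\tilde y$ remains zero along $z$, and $d\rho/d\tau=-\|\eta\|_R^2$. Hence $z$ stays in the open ball, and $\int_0^\infty\|\eta\|_R^2\,d\tau<\infty$. So $z$ has a limit point $z_\infty$ at which $\eta=0$.

*Step 3: continuation and tracking.*

By Step 1, the Jacobian of the equations (C1) with respect to $(x,\zeta)$ is nonsingular at every stationary point in $\mathcal U$. By the implicit function theorem, the stationary set is locally a $C^1$ graph over $t$. This set is compact and avoids the lateral boundary of $\mathcal U$. The branch through $(0,z_\infty)$ therefore extends to a $C^1$ curve $\chi$ on $\mathcal T$ with $\|\chi-\chi^\star\|<\varepsilon$.

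By compactness, $\chi$ satisfies Assumption 1 and (C2). Let $a$, $C$ and $\delta$ be given by Theorem 1, and choose $\tau_0$ with $\|z(\tau_0)-\chi(0)\|<\delta/(2C)$.

As $K\to\infty$ and $x(0)\to\chi^\star(0)$, continuous dependence gives $x(\tau/K)\to z(\tau)$ uniformly on $[0,\tau_0]$. Hence, for large $K$ and $x(0)$ close to $\chi^\star(0)$, the solution stays in $\mathcal U$ until $s=\tau_0/K$ and satisfies (7) at that time. For $t\ge s$, estimate (6) gives

$$
\|x(t)-\chi(t)\|\le\delta e^{a\tau_0}e^{-aKt}+\frac{CD}{aK},
$$

and (9) follows. ∎

## S4 Examples – extended description

In all examples the plant is $\dot x=u$ on $\mathbb R^2$, and $y_{\mathrm{ref}}=0$. The cost is strongly convex, $h$ is smooth and surjective with $H\ne0$, and the origin is the only local minimizer of (2).

### S4.1 Example M1

Let $\sigma=\frac12(x_1-\lambda)^2+\frac12x_2^2$ with $\lambda\ge0$, and let $h=x_2$ and $g=x_1$. Then $\eta(0)=0$ only if $\lambda=\beta(0)\beta'(0)$.

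For any fixed barrier, this fails for all but at most one $\lambda$. For $\lambda=0$, it fails for every choice of $p_1,p_2$ in (4). A solution of a continuous autonomous system can converge only to an equilibrium, so the offset in (9) cannot be removed.

### S4.2 Examples M2–M4

Let $g\equiv-1$, so that the barrier term is constant, and let

$$
\sigma=\tfrac12x_1^2+\tfrac12(x_2+1)^2,\qquad h=x_2e^{-\omega x_1}-\tfrac\alpha2x_1^2 .
$$

At the origin, $R=I$, $H=(0\ \ 1)$ and $\zeta=1$, so

$$
W=\begin{pmatrix}1+\alpha&\omega\\ \omega&1\end{pmatrix},\qquad A=\begin{pmatrix}1+\alpha&\omega\\0&1\end{pmatrix}.
$$

**M2** ($\alpha=-1$, $\omega=0$). On the feasible parabola, $\sigma=\frac12+\frac18x_1^4$. The parabola is invariant under (5), and on it

$$
\dot x_1=-\frac{Kx_1^3}{2(1+x_1^2)} .
$$

Every nonzero solution on the parabola decays like $(Kt)^{-1/2}$, so no gain gives exponential convergence.

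**M3** ($\alpha=0$, $\omega=3$). Condition (C2) holds with $\gamma=1$, but $z^\top Az=-1$ for $z=(1,-1)^\top$. From small multiples of $z$, the distance to the origin initially increases. This rules out $C=1$.

Now replace $x$ in $\sigma$ and $h$ by $q=e^{-tJ}x$, where $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The minimizer remains at the origin. In the coordinates $q$, the closed loop is autonomous with linearization $-(KA+J)$. Its determinant $K^2-3K+1$ is negative at $K=1$, so the origin is then a saddle. The threshold $K_0$ is therefore needed for time-varying data, even when the minimizer is constant.

**M4** ($\alpha=2$, $\omega=0$). Here $A=\operatorname{diag}(3,1)$, so Theorem 1 gives (6) with $C=1$ for every $K>0$. The iteration $x\mapsto x+\eta(x)$ has Jacobian $\operatorname{diag}(-2,0)$ at the origin and is unstable there.
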